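\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\dH}{d_{\mathrm{Haus}}}

\title{Exact Convergence Rates of the Bagged $k$-Distance for Mode Estimation with a Given Number of Bagging Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In this paper, we determine how the accuracy of mode estimation by the \textit{bagged $k$-distance} depends on the number of bagging rounds $B$. The estimator consists of the points whose empirical \textit{probability of localized level sets} equals one. For densities on $[0,1]^d$ with H\"older smoothness $\beta\in[2,3]$ around their modes, we prove upper and lower bounds that agree up to constants for every $B$. For $\beta>2$ there are four regimes. When $\beta=3$ and $d\le 6$, for example, the best rate without bagging is $n^{-2/(7+d)}$, and the first $n^{5/(7+d)}$ rounds do not improve it. The error then falls as $(Bn^2)^{-2/(19+2d)}$ and later as $B^{-1/3}$, until it meets the minimax rate $n^{-2/(6+d)}$ at $B\asymp n^{6/(6+d)}$. The same rates hold in every dimension if the modes are sought on a grid. The plain average attains them, and no other rule for aggregating the $B$ distances at a point does better. Finally, if the number of neighbors may change between rounds, then order $n^{1/(6+d)}$ rounds are necessary and sufficient in this example, and a random choice of this number is optimal for every $B$.
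\end{abstract}

\section{Introduction}

In \textit{mode-based clustering}, each cluster is represented by a local maximum of the density. A convenient way to find these maxima is to compute the distance from each point to its $k$-th nearest neighbor, the \textit{$k$-distance}, and keep the points where it is locally smallest. On the line this idea goes back to \cite{venter}. In dimension $d$, such procedures locate the modes of a twice differentiable density at the optimal rate $n^{-1/(4+d)}$, up to logarithmic factors \cite{dasgupta,jiang}.

To make this approach cheaper on large datasets, Hang \cite{hang} proposed the algorithm BDMBC. It averages the $k$-distances of $B$ subsamples of size $s$ and converts the average into a local rank, the empirical \textit{probability of localized level sets} (\textit{PLLS}). The points of PLLS one are its mode estimates. The rate stated in \cite{hang} is $(\log n/n)^{1/(4+d)}$ both with and without bagging. Bagging thus appears there as a computational device, much as it does in other work on nearest neighbor ensembles \cite{cai,ryu}.

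However, mode estimation compares a score at nearby points, so it is sensitive to the roughness of the score. A single $k$-distance is rough, since its gradient has length one almost everywhere, even next to a mode. An average of many $k$-distances can be much smoother. This suggests a statistical question about BDMBC: \textit{given $n$ observations and $B$ bagging rounds, how accurately can the modes be located?} We answer it up to constant factors for smoothness $2\le\beta\le3$. Our contributions are the following.

\textit{(i)} We prove a convergence rate for the mode set of BDMBC for every $B$, in Hausdorff distance and without logarithmic factors. For $\beta=2$, the rate does not depend on $B$. For $\beta>2$, it is constant over a polynomially long range of $B$, then follows two different power laws, and ends at the minimax rate.

\textit{(ii)} We prove a matching lower bound. It holds for all $k$ and $s$, for all ways of drawing the subsamples independently of the data, and for every function used in place of the average. In particular, the unbagged $k$-nearest neighbor mode estimator is polynomially suboptimal for every $\beta\in(2,3]$.

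\textit{(iii)} We also find the exact rate when $k$ and $s$ may change between rounds. The initial plateau then disappears, and the optimum is attained by drawing the number of neighbors at random.

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:results} states the results and relates them to earlier work. Section~\ref{sec:error} contains the error bounds behind the upper bounds and the counting bound behind the lower bounds. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

\section{Methodology}\label{sec:method}

We fix notation in Section~\ref{sec:prelim}, describe the scores in Section~\ref{sec:scores}, and define the mode sets in Section~\ref{sec:modes}.

\subsection{Preliminaries}\label{sec:prelim}

The data $D_n=\{X_1,\ldots,X_n\}$ are i.i.d.\ from a distribution $P$ with density $f$ on $\X=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm, $\Ball(x,r)$ for the closed ball, and $V_d$ for the volume of the unit ball. For a random variable $\xi$, let $\|\xi\|_r=(\E|\xi|^r)^{1/r}$. The Hausdorff distance is denoted by $\dH$.

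For $D\subset D_n$, let $R_k(x;D)$ be the $k$-th smallest of the numbers $|x-X_i|$ with $X_i\in D$, and put $R_k(x)=R_k(x;D_n)$. These functions of $x$ are $1$-Lipschitz.

The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and on the fixed parameters $\beta,L,r_0,q$ introduced below. They never depend on $n$, $B$, $k$, $s$ or $f$. The same convention applies to the phrase ``sufficiently large $n$''.

\subsection{Bagged $k$-Distance and General Aggregation Rules}\label{sec:scores}

\begin{definition}[Design and Score]
A \emph{design} with $B$ rounds is a family $(I_b,k_b)_{b=1}^B$, independent of $D_n$, with $I_b\subset\{1,\ldots,n\}$ and $1\le k_b\le\#(I_b)$. It is \emph{homogeneous} if there are fixed $k,s$ such that $k_b=k$ and $\#(I_b)=s$ for all $b$. The \emph{bags} are $D^b=\{X_i:i\in I_b\}$. An \emph{aggregation rule} is a Borel function $\Phi:[0,\infty)^B\to[-\infty,\infty]$, and its \emph{score} is
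\begin{align*}
S(x)=\Phi\bigl(R_{k_1}(x;D^1),\ldots,R_{k_B}(x;D^B)\bigr).
\end{align*}
\end{definition}

All our upper bounds use independent, uniformly drawn sets $I_b$ of size $s$ and the average
\begin{align}\label{eq:bagged}
S(x)=R^B(x):=\frac1B\sum_{b=1}^B R_{k_b}(x;D^b).
\end{align}
With $k_b\equiv k$, this is the bagged $k$-distance of \cite{hang}. Our lower bounds also cover medians, trimmed means, signed combinations, and negated averages of $k$-nearest neighbor density estimates. They allow disjoint or balanced bags as well.

\subsection{Mode Estimation by the Probability of Localized Level Sets}\label{sec:modes}

Let $X_{(i)}(x)$ be the $i$-th nearest neighbor of $x$ in $D_n$, and let $1\le k_L\le n$. The empirical PLLS of \cite{hang} is
\begin{align*}
\widehat p_{k_L}(x)=\frac1{k_L}\sum_{i=1}^{k_L}\eins\{S(X_{(i)}(x))\ge S(x)\}.
\end{align*}
For a finite set of candidates $\Cand\subset\X$, we define
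\begin{align}\label{eq:modeset}
\widehat\M=\bigl\{x\in\Cand: S(x)\le S(y)\text{ for all }y\in\Cand\cap\Ball(x,R_{k_L}(x))\bigr\}.
\end{align}
For $\Cand=D_n$, this is almost surely $\{X_i:\widehat p_{k_L}(X_i)=1\}$, the mode set of BDMBC. The sample has resolution $n^{-1/d}$, which may be coarser than the statistical error. We therefore also allow the grid $\mathcal G_n=\X\cap n^{-1}\mathbb Z^d$, and treat both cases at once by putting
\begin{align*}
\chi_n=n^{-1/d}\ \text{ if }\Cand=D_n,\qquad \chi_n=0\ \text{ if }\Cand=\mathcal G_n.
\end{align*}

\section{Theoretical Results}\label{sec:results}

We state the upper bound in Section~\ref{sec:upper}, the lower bound in Section~\ref{sec:lower}, and the result for general designs in Section~\ref{sec:general}. Throughout, we fix $\beta\in[2,3]$, $L\ge64d$ and $0<r_0\le1/4$.

\begin{assumption}[Boundedness and Continuity]\label{ass:global}
The density $f$ is $L$-Lipschitz on $\X$, and $1/L\le f\le L$ there.
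\end{assumption}

\begin{assumption}[Smoothness around Modes]\label{ass:modes}
There is a nonempty set $\M$ such that each $m\in\M$ satisfies $\Ball(m,r_0)\subset\X$ and $\nabla f(m)=0$. On $\Ball(m,r_0)$, the density has a continuous Hessian $H$ with eigenvalues in $[-L,-1/L]$, and $\|H(x)-H(y)\|_{\mathrm{op}}\le L|x-y|^{\beta-2}$.
\end{assumption}

\begin{assumption}[No Further Peaks]\label{ass:peaks}
If $x\in\X$ has distance at least $r_0/4$ from $\M$ and $0<t\le r_0$, then some $y\in\X\cap\Ball(x,t)$ satisfies $f(y)\ge f(x)+t^2/L$.
\end{assumption}

Let $\mathcal F$ be the class of densities satisfying Assumptions~\ref{ass:global}--\ref{ass:peaks}. For $f\in\mathcal F$, the set $\M$ consists exactly of the local maxima. They are more than $r_0$ apart, so $\#(\M)\lesssim1$. Their heights may differ, and Assumption~\ref{ass:peaks} allows nondegenerate saddle points and minima between them.

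\subsection{Convergence Rates of BDMBC for a Given Number of Rounds}\label{sec:upper}

The rate is expressed through the radius
\begin{align}\label{eq:rho}
\rho_{n,B}=n^{-\frac1{2\beta+d}}\vee\min\Bigl\{n^{-\frac1{3\beta+d-2}},\ (Bn^2)^{-\frac1{7\beta+2d-2}},\ B^{-\frac1{2\beta}}\Bigr\}.
\end{align}
The active term changes at
\begin{align*}
B_1=n^{\frac{\beta+2}{3\beta+d-2}},\qquad B_2=n^{\frac{4\beta}{5\beta+2d-2}},\qquad B_3=n^{\frac{2\beta}{2\beta+d}}.
\end{align*}
These three values coincide for $\beta=2$ and are strictly increasing for $\beta>2$.

\begin{table}[ht]
\centering
\caption{The four regimes and a rate-optimal tuning, with $\rho=\rho_{n,B}$}
\label{tab:regimes}
\small
\begin{tabular}{cccccc}
\toprule
Regime & Rounds & $\rho$ & $k$ & $s$ & $\rho^{\beta-1}$ for $\beta=3$\\
\midrule
I & $B\le B_1$ & $n^{-1/(3\beta+d-2)}$ & $\lceil n\rho^d\rceil$ & $n$ & $n^{-2/(7+d)}$\\
II & $B_1<B\le B_2$ & $(Bn^2)^{-1/(7\beta+2d-2)}$ & $\lceil n^2\rho^{4\beta+2d}\rceil$ & $\lceil k\rho^{-d}\rceil$ & $(Bn^2)^{-2/(19+2d)}$\\
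III & $B_2<B\le B_3$ & $B^{-1/(2\beta)}$ & $1$ & $\lceil\rho^{-d}\rceil$ & $B^{-1/3}$\\
IV & $B>B_3$ & $n^{-1/(2\beta+d)}$ & $1$ & $\lceil\rho^{-d}\rceil$ & $n^{-2/(6+d)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:upper}
There is $q_0=q_0(d,L,r_0)>0$ with the following property. Fix $q\in(0,q_0]$ and let $k_L=\lceil qn\rceil$. Use the bagged $k$-distance \eqref{eq:bagged} with $k_b\equiv k$ and with $k,s$ from Table~\ref{tab:regimes}. Then for all sufficiently large $n$ and all $B\ge1$,
\begin{align*}
\sup_{f\in\mathcal F}\E\,\dH(\widehat\M,\M)\lesssim\rho_{n,B}^{\beta-1}\vee\chi_n.
\end{align*}
\end{theorem}

Since the loss is the Hausdorff distance, the theorem controls false modes as well as missed ones. The term $\chi_n$ can be dropped whenever $d(\beta-2)\le2\beta$, and in particular for all $d\le6$.

\subsection{Lower Bounds for Arbitrary Aggregation Rules}\label{sec:lower}

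The next theorem shows that each of the four regimes is sharp.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large. For every $B\ge1$, every homogeneous design with $B$ rounds, every aggregation rule and every $k_L$, there is a unimodal $f\in\mathcal F$ such that
\begin{align*}
\PP\Bigl(\dH(\widehat\M,\M)\ge c\,\bigl(\rho_{n,B}^{\beta-1}\vee\chi_n\bigr)\Bigr)\ge\frac13.
\end{align*}
\end{theorem}

Thus $O(B_1)$ rounds are worth no more than a constant factor, and the minimax rate $n^{-(\beta-1)/(2\beta+d)}$ requires order $B_3$ rounds. For $d=1$ and $\beta=3$, the error stays at $n^{-1/4}$ until $B=n^{5/8}$. It equals $n^{-4/15}$ at $B=n^{4/5}$ and reaches $n^{-2/7}$ at $B=n^{6/7}$.

\subsection{Convergence Rates with a Varying Number of Neighbors}\label{sec:general}

The plateau in Regime I comes from using the same parameters in every round. Without this restriction, the relevant radius is
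\begin{align*}
\rho^*_{n,B}=n^{-\frac1{2\beta+d}}\vee(Bn)^{-\frac1{3\beta+d-2}}.
\end{align*}

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large and $B\ge1$.
\begin{enumerate}
\item[(i)] Take $k_L$ as in Theorem~\ref{thm:upper}, any integer $s\in[n/2,n]$, and $k=\lceil s(\rho^*_{n,B})^d\rceil$. Draw the $k_b$ uniformly from $\{k+1,\ldots,2k\}$, independently of each other and of the bags. Then the average \eqref{eq:bagged} satisfies
\begin{align*}
\sup_{f\in\mathcal F}\E\,\dH(\widehat\M,\M)\lesssim(\rho^*_{n,B})^{\beta-1}\vee\chi_n.
\end{align*}
\item[(ii)] Theorem~\ref{thm:lower} holds for all designs, homogeneous or not, with $\rho^*_{n,B}$ in place of $\rho_{n,B}$.
\end{enumerate}
\end{theorem}

Randomizing the number of neighbors therefore lowers the number of rounds needed for the minimax rate from $n^{2\beta/(2\beta+d)}$ to $n^{(\beta-2)/(2\beta+d)}$, and no design lowers it further.

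\subsection{Comments and Discussions}

\subsubsection{Comments on Rates for Mode Estimation}

The minimax rate $n^{-(\beta-1)/(2\beta+d)}$ over all estimators is due to Tsybakov \cite{tsybakov1990}, who attains it by a recursive gradient method. At a nondegenerate mode, the nearest neighbor guarantees of \cite{dasgupta,hang,jiang} have exponent $1/(4+d)$. So do the guarantees for histograms in \cite{arias} and for sparse random representations in \cite{sinha}, with $d$ the dimension of the support. Theorem~\ref{thm:upper} improves this exponent for every $\beta>2$. For $\beta=2$ it has no logarithmic factor, although our global assumptions are stronger than those of \cite{dasgupta}.

Regime I is an instance of cube root asymptotics \cite{kim}. For $d=1$ and $\beta=3$, its exponent is the $1/4$ that arises in the analysis of the uniform window \cite{chernoff} and of the shortest interval \cite{venter}. To our knowledge, the dependence on $B$ and the lower bounds over all aggregation rules are new.

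We use the definitions of \cite{hang} but none of its theorems. With the fewest rounds permitted by Theorem~1 there, the bags contain only $o(n)$ observations in total. That tuning does not meet the conditions of Proposition~\ref{prop:oracle} below, and our upper bounds do not cover it.

\subsubsection{Comments on the Number of Bagging Rounds}

That bagging smooths an irregular procedure is the theme of \cite{buhlmann}. Infinitely bagged nearest neighbor rules are weighted rules \cite{biau2010,samworth}, and weighted distances were used for density estimation in \cite{biau2011}. Finite nearest neighbor ensembles attain the usual rates in regression, classification and density estimation \cite{cai,ryu}. Their variance is studied in \cite{peter} for dimension estimation, and general finite ensembles are treated as incomplete $U$-statistics in \cite{peng}. Cube root rates can also be improved by averaging the \textit{estimates} from several subsamples \cite{banerjee,shi}, whereas BDMBC averages the \textit{criterion}.

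The regimes have the following explanation, which the proof of Theorem~\ref{thm:lower} makes precise. When $x$ moves slightly, a bag responds only through the observations near its $k$-th neighbor sphere. For large $k$ there are many such observations. But the radii of the spheres then agree to relative accuracy $k^{-1/2}$, so different bags consult the same observations. For small $k$ the spheres are spread out, but each bag contributes only about one observation. Regime II balances these two effects.

The lower bounds concern estimators that select local minima of a pointwise score, with parameters chosen independently of the data. They do not cover averaging the selected locations or smoothing the score over $x$. Our tuning depends on $\beta$, and we do not study $\beta>3$.

\section{Error and Information Analysis}\label{sec:error}

Section~\ref{sec:erroranalysis} bounds the bagging, estimation and approximation errors and combines them. This division follows \cite{hang}, but sharp rates require bounds on the \textit{increments} of the errors. Section~\ref{sec:information} counts the observations that can influence a score near a given point.

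\subsection{Error Analysis for the Increments of the Bagged $k$-Distance}\label{sec:erroranalysis}

In this subsection, $f\in\mathcal F$ and the $I_b$ are independent uniform subsets of size $s$. The $k_b$ are i.i.d.\ with values in $\{k,\ldots,2k\}$ and are independent of the $I_b$. We put
\begin{align*}
h=(k/s)^{1/d},\qquad p=4d,
\end{align*}
and assume that $h$ is below a sufficiently small constant. Let $A_j(x)=\E R_j(x;D^1)$, and define
\begin{align*}
\overline R=\frac1B\sum_{b=1}^BA_{k_b},\qquad Z=R^B-\overline R,\qquad \widetilde Z=\E[Z\mid D_n],\qquad Z^{\circ}=Z-\widetilde Z.
\end{align*}
Then $R^B=Z^\circ+\widetilde Z+\overline R$. Let $w_i$ be the probability that $X_{(i)}(x)$ is the $k_1$-th nearest neighbor of $x$ in $D^1$, with ties broken by index. This probability depends neither on $x$ nor on $D_n$. We write $w_*=\max_iw_i$.

\subsubsection{Bounding the Bagging Error}

The first proposition controls the error caused by using finitely many rounds.

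\begin{proposition}\label{prop:bagging}
For $x\in\X$, we have $\|Z^\circ(x)\|_p\lesssim h/\sqrt{kB}$. For $m\in\M$ and $x,y\in\Ball(m,r_0/2)$ with $\delta=|x-y|$,
\begin{align*}
\|Z^\circ(x)-Z^\circ(y)\|_p\lesssim B^{-1/2}\min\bigl\{\delta,\sqrt{\delta h/k}\bigr\}.
\end{align*}
\end{proposition}

\subsubsection{Bounding the Estimation Error}

The next proposition controls the sampling error that remains after infinitely many rounds.

\begin{proposition}\label{prop:estimation}
For $x\in\X$, we have $\|\widetilde Z(x)\|_p\lesssim h/\sqrt{nh^d}$. For $x,y,\delta$ as in Proposition~\ref{prop:bagging},
\begin{align*}
\|\widetilde Z(x)-\widetilde Z(y)\|_p\lesssim\min\biggl\{\delta\Bigl(\sqrt{w_*}+h^\beta+\frac h{\sqrt{nh^d}}\Bigr),\ \sqrt{\frac{\delta h}{nh^d}}\biggr\}.
\end{align*}
\end{proposition}

\subsubsection{Bounding the Approximation Error}

The function $\overline R$ approximately reverses the order of the density and grows quadratically around each mode.

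\begin{proposition}\label{prop:approx}
There is $\gamma\asymp h$, independent of $x$, such that for all $x\in\X$ and $\tau>0$,
\begin{align}
\overline R(x)&\ge\gamma\,(V_df(x))^{-1/d}-Ch^2,\label{eq:approxlow}\\
\overline R(x)&\le\gamma\,(V_df(x))^{-1/d}+Ch^2/\tau\qquad\text{if }\Ball(x,\tau)\subset\X.\label{eq:approxup}
\end{align}
Moreover, for $m\in\M$ and $t=|x-m|\le r_0/2$,
\begin{align}\label{eq:drift}
cht^2-Ch^\beta t\le\overline R(x)-\overline R(m)\le Cht^2+Ch^\beta t.
\end{align}
\end{proposition}

\subsubsection{Convergence Rates for the Mode Set}

Each stochastic error has a Lipschitz bound and a square root bound. One bound for each error is enough, and the different combinations produce the different regimes.

\begin{proposition}\label{prop:oracle}
Let $k_L$ be as in Theorem~\ref{thm:upper}. Suppose that $nh^{2\beta+d}\gtrsim1$ and that both of the following conditions hold:
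\begin{align}
Bh^{2\beta}\gtrsim1\quad&\text{or}\quad kBh^{3\beta-2}\gtrsim1;\label{eq:condB}\\
w_*\lesssim h^{2\beta}\quad&\text{or}\quad nh^{3\beta+d-2}\gtrsim1.\label{eq:condE}
\end{align}
Then $\E\,\dH(\widehat\M,\M)\lesssim h^{\beta-1}\vee\chi_n$.
\end{proposition}

\subsection{Information Analysis for General Designs}\label{sec:information}

After a probability transform of the distances to a fixed point, the observations near the $k$-th neighbor spheres become uniform variables near order statistics. The following proposition counts them. It is the source of the exponent in Regime II.

\begin{proposition}\label{prop:count}
Let $U_1,\ldots,U_n$ be i.i.d.\ uniform on $[0,1]$ and independent of a design $(I_b,k_b)_{b=1}^B$. Let $U^b$ be the $k_b$-th smallest of $\{U_i:i\in I_b\}$. For $0<\omega\le v\le1$, put
\begin{align*}
N=\E\,\#\bigl\{i:U_i\le v,\text{ and for some }b\text{ we have }i\in I_b\text{ and }|U_i-U^b|\le\omega\bigr\}.
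\end{align*}
Then $N\le B+2Bn\omega$. If the design is homogeneous, then for all $k$ and $s$,
\begin{align*}
N\le4B+2n\omega+14\,(Bn^2v\omega)^{1/3}.
\end{align*}
\end{proposition}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:proofserror} and~\ref{sec:proofscount} prove the propositions, and Section~\ref{sec:proofsmain} proves the theorems. We repeatedly use the following classical inequality \cite{rosenthal}.

\begin{lemma}[Rosenthal's inequality]\label{lem:rosenthal}
For $r\ge2$ and independent centered random variables $\xi_i$,
\begin{align*}
\Bigl\|\sum_i\xi_i\Bigr\|_r\le C_r\Bigl(\sum_i\E\xi_i^2\Bigr)^{1/2}+C_r\Bigl(\sum_i\E|\xi_i|^r\Bigr)^{1/r}\le2C_r\Bigl(\sum_i\|\xi_i\|_r^2\Bigr)^{1/2}.
\end{align*}
\end{lemma}

\subsection{Proofs Related to Section~\ref{sec:erroranalysis}}\label{sec:proofserror}

\subsubsection{Bounds for a Single Bag}

For $x\in\X$, let $F_x(r)=P(\Ball(x,r))$, and let $Q_x$ be its quantile function. If $r\le1/2$, then an orthant of $\Ball(x,r)$ lies in $\X$. Assumption~\ref{ass:global} therefore gives
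\begin{align}\label{eq:radial}
F_x'(r)\asymp r^{d-1}\ \text{ for a.e. }r\in(0,1/2],\qquad Q_x(u)\asymp u^{1/d}\ \text{ for }u\in(0,1].
\end{align}
In the next two lemmas, $D$ consists of $s$ i.i.d.\ observations and $R(x)=R_k(x;D)$. We write $a=k/s=h^d$ and $W=R-A_k$. The variable $U=F_x(R(x))$ is the $k$-th smallest of $s$ independent uniform variables, and $R(x)=Q_x(U)$ almost surely. Both lemmas also apply to any rank between $k$ and $2k$, since this changes $h$ by at most a factor of two.

\begin{lemma}\label{lem:point}
For $x\in\X$ and each fixed $r\ge1$,
\begin{align*}
\|U/a-1\|_r\lesssim k^{-1/2},\qquad \|R(x)\|_r\asymp\E U^{1/d}\asymp h,\qquad \|W(x)\|_r\lesssim h/\sqrt k.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Since $\PP(U\le u)=\PP(\mathrm{Bin}(s,u)\ge k)$, the Chernoff bounds give
\begin{align*}
\PP(|U/a-1|>t)\le2\exp\bigl(-kt^2/(2+2t)\bigr).
\end{align*}
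Integration proves the first claim. As $\E U=k/(s+1)\ge a/2$ and $\E U^2\lesssim a^2$, the Paley--Zygmund inequality gives $\PP(U\ge a/4)\ge c$. Together with the first claim and \eqref{eq:radial}, this proves the second claim.

By \eqref{eq:radial}, the derivative of $F_x^{1/d}$ is of order one on $(0,1/2]$. Hence
\begin{align*}
|Q_x(u)-Q_x(a)|\lesssim|u^{1/d}-a^{1/d}|\le h\,|u/a-1|
\end{align*}
for $u\le F_x(1/2)$. This also holds for larger $u$, because then $u^{1/d}-a^{1/d}\gtrsim1$ while $Q_x\le\sqrt d$. Thus $\|R(x)-Q_x(a)\|_r\lesssim h/\sqrt k$, and centering costs at most a factor of two.
\end{proof}

The following lemma gives the increments of one $k$-distance at all scales, uniformly in $k$.

\begin{lemma}\label{lem:increment}
For $m\in\M$ and $x,y\in\Ball(m,r_0/2)$ with $\delta=|x-y|$, we have $\|W(x)-W(y)\|_p\lesssim\min\{\delta,\sqrt{\delta h/k}\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
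The function $W$ is $2$-Lipschitz. This gives the first bound, and also the second when $\delta\le h/k$. When $\delta\ge c_0h$ for a fixed small $c_0$, the second bound follows from Lemma~\ref{lem:point}. So assume $h/k\le\delta\le c_0h$, and note that $\delta/\sqrt k\le\sqrt{\delta h/k}$.

Let $G=Q_y-Q_x$. Inclusion of balls shows that $|G|\le\delta$. Since $W(y)-W(x)$ is the centered version of
\begin{align}\label{eq:split}
R(y)-R(x)-G(a)=\bigl[G(U)-G(a)\bigr]+\bigl[R(y)-Q_y(U)\bigr],
\end{align}
it suffices to bound this quantity. Its absolute value is at most $2\delta$. By Lemma~\ref{lem:point}, the event $E=\{a/2\le U\le2a\}$ satisfies $\PP(E^c)\lesssim k^{-p/2}$. Hence $E^c$ contributes $O(\delta/\sqrt k)$ to the $L_p$-norm.

For $u\in[a/2,2a]$, the radii $Q_x(u)$ and $Q_y(u)$ are of order $h$ and differ by at most $\delta$. The corresponding balls lie in $\X$. Since $f$ is Lipschitz, $|F_x'(Q_x(u))-F_y'(Q_y(u))|\lesssim h^{d-2}\delta$, and so $|G'(u)|\lesssim\delta/a$. On $E$, the first bracket in \eqref{eq:split} is thus $O(\delta|U/a-1|)$. It also contributes $O(\delta/\sqrt k)$.

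For the second bracket, let $U'=F_y(R(y))$. We always have $|R(y)-Q_y(U)|\le2\delta$. On $E$, both radii are therefore of order $h$, which gives
\begin{align}\label{eq:transfer}
|R(y)-Q_y(U)|\lesssim h^{1-d}|U'-U|,\qquad |U'-U|\le\omega:=C_1\delta h^{d-1}.
\end{align}
Here $C_1$ does not depend on $c_0$, so we may assume $\omega\le a/4$. Moreover, $s\omega=C_1\delta k/h\gtrsim1$.

Condition on $U=u\in[a/2,2a]$. For $|t|\le\omega$, put
\begin{align*}
K=\Ball(x,Q_x(u)),\qquad K_t=\Ball(y,Q_y(u+t)),\qquad \pi_t=P(K\setminus K_t).
\end{align*}
Then $P(K_t\setminus K)=\pi_t+t$. Since $K_0\supset\Ball(x,Q_x(u)-2\delta)$, we have $\pi_t\le\pi_0+|t|\lesssim\omega$. Conditionally, $D$ consists of $k-1$ independent points from $P(\cdot\mid K)$, one point on $\partial K$, and $s-k$ independent points from $P(\cdot\mid K^c)$. Consequently $N_t=\#(D\cap K_t)$ satisfies $|N_t-k-(Y_2-Y_1)|\le1$, where
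\begin{align*}
Y_1\sim\mathrm{Bin}\Bigl(k-1,\frac{\pi_t}u\Bigr),\qquad Y_2\sim\mathrm{Bin}\Bigl(s-k,\frac{\pi_t+t}{1-u}\Bigr).
\end{align*}
Both $(k-1)/u$ and $(s-k)/(1-u)$ equal $s\,(1+O(|u/a-1|+1/k))$. Writing $M_t$ for the centered version of $Y_2-Y_1$, we obtain
\begin{align*}
|N_t-k-st-M_t|\le s\,\zeta(u),\qquad \zeta(u):=C\bigl(\omega|u/a-1|+\omega/k+1/s\bigr).
\end{align*}
The means of $Y_1,Y_2$ are $O(s\omega)$, and $s\omega\gtrsim1$. So Lemma~\ref{lem:rosenthal} bounds the conditional $L_{2p}$-norm of $M_t$ by $C\sqrt{s\omega}$.

Let $2\zeta(u)\le t\le\omega$. If $U'>u+t$, then $N_t<k$ and hence $M_t\le-st/2$. If $U'<u-t$, then $N_{-t}\ge k$ and hence $M_{-t}\ge st/2$. Markov's inequality yields
\begin{align*}
\PP(|U'-U|>t\mid U=u)\lesssim\bigl(\sqrt{\omega/s}\,/\,t\bigr)^{2p}.
\end{align*}
For $t>\omega$ this probability is zero by \eqref{eq:transfer}. Integrating over $t$ and then over $u$, we get
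\begin{align*}
\bigl\||U'-U|\,\eins_E\bigr\|_p\lesssim\|\zeta(U)\|_p+\sqrt{\omega/s}\lesssim\omega/\sqrt k+1/s+\sqrt{\omega/s}\lesssim\sqrt{\omega/s}.
\end{align*}
The last step uses $1/s\lesssim\omega\le k/s$. Since $h^{1-d}\sqrt{\omega/s}\asymp\sqrt{\delta h/k}$, the lemma follows from \eqref{eq:transfer}.
\end{proof}

We also need the mean direction to a neighbor at a given distance. Its relation to the density gradient is the idea behind mean shift \cite{fukunaga}.

\begin{lemma}\label{lem:direction}
Let $m\in\M$ and $x\in\Ball(m,r_0/2)$. Define
\begin{align*}
\mu_x(r)=\E\Bigl[\frac{X_1-x}{|X_1-x|}\,\Big|\,|X_1-x|=r\Bigr],\qquad \ell(x)=\frac{\nabla f(x)}{d\,f(x)}.
\end{align*}
Then $\mu_x(r)=r\ell(x)+O(r^\beta)$. Moreover, for $k\le j\le2k$, the function $A_j$ is differentiable at $x$ and
\begin{align}\label{eq:gradA}
\nabla A_j(x)=-A_j(x)\ell(x)+O(h^\beta).
\end{align}
\end{lemma}

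\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Let $\sigma$ be the uniform distribution on the unit sphere. For $r\le r_0/2$, Taylor's formula and the symmetry of $\sigma$ give
\begin{align*}
\mu_x(r)=\frac{\int\theta f(x+r\theta)\,d\sigma(\theta)}{\int f(x+r\theta)\,d\sigma(\theta)}=\frac{r\nabla f(x)/d+O(r^\beta)}{f(x)+O(r^2)}.
\end{align*}
The denominator is at least $1/L$ and $\beta\le3$, so the first claim holds for these $r$. For $r>r_0/2$, it holds because $\mu_x$ and $\ell$ are bounded.

Almost surely, the distances from $x$ to the observations are positive and distinct. Then $R_j(\cdot\,;D^1)$ is differentiable at $x$, and its gradient is minus the unit vector pointing to the $j$-th neighbor. By dominated convergence, $\nabla A_j(x)=-\E\mu_x(R_j(x;D^1))$. The first claim and Lemma~\ref{lem:point} now give \eqref{eq:gradA}.
\end{proof}

\subsubsection{Proofs of the Three Error Bounds}

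In the next two proofs, $\Lambda$ denotes either evaluation at $x$ or the increment between $x$ and $y$. Let $\lambda=h/\sqrt k$ in the first case and $\lambda=\min\{\delta,\sqrt{\delta h/k}\}$ in the second. Lemmas~\ref{lem:point} and~\ref{lem:increment} show that
\begin{align}\label{eq:onebag}
\max_{k\le j\le2k}\bigl\|\Lambda\bigl(R_j(\cdot\,;D^1)-A_j\bigr)\bigr\|_p\lesssim\lambda.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:bagging}]
Given $D_n$, the variables $\Lambda(R_{k_b}(\cdot\,;D^b)-A_{k_b})$ are i.i.d.\ with mean $\Lambda\widetilde Z$. Apply Lemma~\ref{lem:rosenthal} conditionally, raise to the power $p$, and take expectations. By \eqref{eq:onebag}, this gives $\|\Lambda Z^\circ\|_p\lesssim\lambda/\sqrt B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimation}]
The variable $\Lambda\widetilde Z$ is a convex combination, over $j$, of centered $U$-statistics of order $s$ with the kernels in \eqref{eq:onebag}. Following Hoeffding \cite{hoeffding}, write each of them as an average over permutations of the data of the kernel's mean over $\lfloor n/s\rfloor$ disjoint blocks. The blocks are independent. Hence Lemma~\ref{lem:rosenthal} and Minkowski's inequality give $\|\Lambda\widetilde Z\|_p\lesssim\lambda\sqrt{s/n}$. Since $s/k=h^{-d}$, this proves the pointwise bound and the square root bound.

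For the Lipschitz bound, note that $\widetilde Z=\widetilde R-\E\widetilde R$ with $\widetilde R=\sum_iw_iR_i$. Fix $z\in\Ball(m,r_0/2)$, and let $\Theta_i$ be the unit vector from $z$ to $X_{(i)}(z)$. Almost surely, $\nabla\widetilde R(z)=-\sum_iw_i\Theta_i$. Lemma~\ref{lem:direction} then gives
\begin{align*}
\nabla\widetilde Z(z)=-\sum_iw_i\bigl(\Theta_i-\mu_z(R_i(z))\bigr)-\ell(z)\widetilde Z(z)+O\Bigl(h^\beta+\sum_iw_iR_i(z)^\beta\Bigr).
\end{align*}
Given all distances from $z$, the directions $\Theta_i$ are independent with means $\mu_z(R_i(z))$. By Lemma~\ref{lem:rosenthal}, the first sum has $L_p$-norm at most $C(\sum_iw_i^2)^{1/2}\le C\sqrt{w_*}$. The second term has norm $O(h/\sqrt{nh^d})$. The last sum equals $\E[R_{k_1}(z;D^1)^\beta\mid D_n]$, so its norm is $O(h^\beta)$ by Jensen's inequality.

The function $\widetilde Z$ is Lipschitz. By Fubini's theorem, the gradient formula almost surely holds at almost every point of the segment $[x,y]$. Integrating along this segment and applying Minkowski's inequality finishes the proof.
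\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
It suffices to prove each bound for $A_j$ with $k\le j\le2k$, and then average over the rounds. Put $R=R_j(x;D^1)$, $U=F_x(R)$ and $Y=(U/(V_df(x)))^{1/d}$. Assumption~\ref{ass:global} gives $U\le V_dR^df(x)(1+L^2R)$, and hence $Y\le R+L^2R^2$.

Suppose that $\Ball(x,\tau)\subset\X$. If $R\le\tau$, the corresponding lower bound on $U$ gives $Y\ge R-L^2R^2$. If $R>\tau$, then $R\le R^2/\tau$. In both cases $R\le Y+(L^2+1/\tau)R^2$. The number $\E U^{1/d}\asymp h$ does not depend on $x$, and $\E R^2\lesssim h^2$. Taking expectations proves \eqref{eq:approxlow} and \eqref{eq:approxup}.

For a unit vector $\theta$ and $0\le r\le r_0/2$, Assumption~\ref{ass:modes} gives $r/L\le-\theta^\top\nabla f(m+r\theta)\le Lr$. Since $A_j\asymp h$, integrating \eqref{eq:gradA} along the segment from $m$ to $x$ proves \eqref{eq:drift}.
\end{proof}

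\subsubsection{Proof of the Convergence Rates for the Mode Set}

The local part of the next proof is the standard peeling argument for $M$-estimators; see \cite{kim} and \cite[Section 3.2]{vaart}.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\varepsilon=h^{\beta-1}$, and note that $1/n\lesssim\varepsilon$.

\textit{Step 1: Uniform bounds.} Either alternative in \eqref{eq:condB} implies $kB\gtrsim h^{-2\beta}$. Hence Propositions~\ref{prop:bagging} and~\ref{prop:estimation} give $\|Z(x)\|_p\lesssim h^{1+\beta}$. The function $Z$ is $2$-Lipschitz, and $\X$ has an $h^2$-net with $O(h^{-2d})$ points. Therefore
\begin{align}\label{eq:uniform}
\Bigl\|\sup_{\X}|Z|\Bigr\|_p\lesssim h^2+h^{-2d/p}h^{1+\beta}\lesssim h^2.
\end{align}
For $x,y\in\Ball(m,r_0/2)$, the same propositions and conditions \eqref{eq:condB}--\eqref{eq:condE} give
\begin{align*}
\|Z(x)-Z(y)\|_p\lesssim h\bigl(\varepsilon|x-y|+\varepsilon^{3/2}|x-y|^{1/2}\bigr).
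\end{align*}
If $t\ge\varepsilon$ and $x,y\in\Ball(m,t\wedge r_0/2)$, the right-hand side is $O(h\varepsilon\sqrt{t|x-y|})$. Chain through nets of this ball with mesh $2^{-j}t$ and $O(2^{jd})$ points. Level $j$ contributes $O(2^{jd/p}2^{-j/2}h\varepsilon t)$, which is summable in $j$. Hence the supremum of $|Z(x)-Z(m)|$ over this ball has $L_p$-norm $O(h\varepsilon t)$. Applying this with $t=2^j\varepsilon$ for $j\ge0$, we find that
\begin{align}\label{eq:Xi}
\Xi_m:=\sup_{x\in\Ball(m,r_0/2)}\frac{|Z(x)-Z(m)|}{h\varepsilon^{1/2}(|x-m|\vee\varepsilon)^{3/2}}\qquad\text{satisfies}\qquad\|\Xi_m\|_p\lesssim\sum_{j\ge0}2^{-j/2}\lesssim1.
\end{align}

\textit{Step 2: Localization.} By \eqref{eq:radial}, we can choose $q_0<1/2$ so that $Q_x(2q_0)\le r_0/8$ for all $x$ and $f$. Choose a constant $\tau_0>0$ with $Q_x(q/2)\ge3\tau_0$ for all $x$ and $f$. Then $\tau_0\le r_0/24$. Put $\vartheta=\tau_0^2/(2L)$, and let $\tau_1>0$ be a small constant with $3\sqrt d\,\tau_1\le\tau_0\wedge\vartheta/(2L)$. Let $\Omega$ be the event that, for all $x\in\X$,
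\begin{align*}
2\tau_0\le R_{k_L}(x)\le r_0/4,\qquad \Cand\cap\Ball(x,\tau_1)\ne\emptyset,\qquad |Z(x)|\le\tau_1h.
\end{align*}
The first two requirements fail with probability $O(e^{-cn})$, by Hoeffding's inequality on a fixed finite net and the Lipschitz property of $R_{k_L}$. The third fails with probability $O(h^p)$ by \eqref{eq:uniform}. Thus $\PP(\Omega^c)\lesssim\varepsilon$.

On $\Omega$, we have the following comparison:
\begin{quote}
If $x,y\in\X$ and $f(y)\ge f(x)+\vartheta$, then some $y'\in\Cand\cap\Ball(y,\tau_0)$ satisfies $R^B(y')<R^B(x)$.
\end{quote}
To see this, project $y$ onto $[2\tau_1,1-2\tau_1]^d$ and take a candidate $y'$ within $\tau_1$ of the projection. Then $|y'-y|\le3\sqrt d\,\tau_1$, $\Ball(y',\tau_1)\subset\X$ and $f(y')\ge f(x)+\vartheta/2$. By \eqref{eq:approxlow} and \eqref{eq:approxup},
\begin{align*}
R^B(x)-R^B(y')\ge c\vartheta h-Ch^2/\tau_1-2\tau_1h.
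\end{align*}
This is positive if $\tau_1\le c\vartheta/4$ and $h$ is small enough.

If a candidate $x$ has distance at least $r_0/4$ from $\M$, Assumption~\ref{ass:peaks} provides such a $y$ within $\tau_0$ of $x$. If $\tau_0\le|x-m|\le r_0/2$ for some $m\in\M$, we obtain such a $y$ by moving a distance $\tau_0$ from $x$ toward $m$. In that case also $|y'-m|\le|x-m|$. In both cases $|y'-x|\le2\tau_0\le R_{k_L}(x)$, so $x\notin\widehat\M$. Hence every point of $\widehat\M$ is within $\tau_0$ of a mode.

The second case also shows that a minimizer of $R^B$ over $\Cand\cap\Ball(m,r_0/2)$ lies in $\Ball(m,\tau_0)$. Its $k_L$-neighborhood is contained in $\Ball(m,r_0/2)$, so it belongs to $\widehat\M$. Hence every mode has a point of $\widehat\M$ within $\tau_0$.

\textit{Step 3: The rate.} On $\Omega$, take $\widehat x\in\widehat\M\cap\Ball(m,\tau_0)$, and let $x_m$ be a candidate nearest to $m$. Since $|\widehat x-x_m|\le2\tau_0$, we have $R^B(\widehat x)\le R^B(x_m)$. Suppose that $t=|\widehat x-m|$ exceeds a large constant multiple of $\varepsilon\vee|x_m-m|$. Then \eqref{eq:drift} and \eqref{eq:Xi} give
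\begin{align*}
\tfrac c2ht^2\le\overline R(\widehat x)-\overline R(x_m)\le Z(x_m)-Z(\widehat x)\le2\,\Xi_m h\varepsilon^{1/2}t^{3/2},
\end{align*}
and so $t\lesssim\Xi_m^2\varepsilon$. The set $\widehat\M$ is never empty, because it contains the minimizers of $R^B$ over $\Cand$. The loss is therefore always at most $\sqrt d$, and
\begin{align*}
\E\,\dH(\widehat\M,\M)\lesssim\PP(\Omega^c)+\sum_{m\in\M}\bigl(\varepsilon+\varepsilon\,\E\Xi_m^2+\E|x_m-m|\bigr).
\end{align*}
For the grid, $|x_m-m|\le\sqrt d/n$. For the sample, $\E|x_m-m|\lesssim n^{-1/d}$ by Lemma~\ref{lem:point} with $k=1$ and $s=n$. This proves the proposition.
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:information}}\label{sec:proofscount}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
We condition on the design. Almost surely, each bag has exactly one index with $U_i=U^b$. These indices contribute at most $B$.

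Consider a round with rank $k$ and size $s$, and fix $i\in I_b$. Let $U^-$ and $U^+$ be the $(k-1)$-th and $k$-th smallest of the other $s-1$ variables in the bag. Both are independent of $U_i$. If $U_i<U^b$, then $U^b=U^-$, and if $U_i>U^b$, then $U^b=U^+$. For every Borel set $A$, it follows that
\begin{align}\label{eq:leaveout}
\PP\bigl(0<|U_i-U^b|\le\omega,\ U^b\in A\bigr)\le\omega\bigl(\PP(U^-\in A)+\PP(U^+\in A)\bigr).
\end{align}
The first term is omitted if $k=1$, and the second if $k=s$. Taking $A=[0,1]$ and summing over $i$ and $b$ gives $N\le B+2Bn\omega$.

Now let the design be homogeneous, and put $a=k/s$. The variables $U^-$ and $U^+$ have beta distributions with means $a-1/s$ and $a$, and with variances at most $a/s$. Hence
\begin{align*}
\E(U^--a)^2+\E(U^+-a)^2\le3a/s.
\end{align*}
Fix $t>0$. By \eqref{eq:leaveout} and Chebyshev's inequality, the bags with $|U^b-a|\ge t$ contribute at most $3B\omega a/t^2$ further indices in expectation. The remaining bags contribute only indices with $|U_i-a|\le t+\omega$. The expected number of such indices is at most $2n(t+\omega)$, however many bags there are.

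If $a\le4v$, choose $t=(Bv\omega/n)^{1/3}$. Then
\begin{align*}
N\le B+2n\omega+2nt+12Bv\omega/t^2=B+2n\omega+14\,(Bn^2v\omega)^{1/3}.
\end{align*}
If $a>4v$, a bag can contribute only if $U^b\le v+\omega<a/2$. With $t=a/2$, we obtain $N\le B+12B\omega/a\le4B$.
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:results}}\label{sec:proofsmain}

\subsubsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that for $k_b\equiv k\le s/2$ and $s\le n/2$,
\begin{align}\label{eq:weights}
w_*\lesssim\frac s{n\sqrt k}=\frac{\sqrt k}{nh^d}.
\end{align}
The full-sample rank of the bag's $k$-th neighbor is distributed as $k+\mathrm{Bin}(n-s,U)$, where $U\sim\mathrm{Beta}(k,s-k+1)$. The density of $U$ at $u$ is $s\,\PP(\mathrm{Bin}(s-1,u)=k-1)$, which is $O(s/\sqrt k)$ by Stirling's formula. Since $\int_0^1\PP(\mathrm{Bin}(n-s,u)=j)\,du=1/(n-s+1)$ for $0\le j\le n-s$, the bound \eqref{eq:weights} follows.

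Let $\rho=\rho_{n,B}$, which tends to zero uniformly in $B$. Every row of Table~\ref{tab:regimes} has $h\asymp\rho$, and $n\rho^{2\beta+d}\ge1$ by \eqref{eq:rho}. By Proposition~\ref{prop:oracle}, it remains to check \eqref{eq:condB} and \eqref{eq:condE}.

In Regime I, we have $kh^{3\beta-2}=nh^{3\beta+d-2}\asymp1$. This gives the second alternative in both conditions.

In Regime II, we have $\sqrt k\asymp n\rho^{2\beta+d}$ and $n\rho^{3\beta+d-2}\le1$. Hence $s/n\asymp n\rho^{4\beta+d}\le\rho^{\beta+2}$, so \eqref{eq:weights} applies and gives $w_*\lesssim h^{2\beta}$. Moreover, $kBh^{3\beta-2}\asymp Bn^2\rho^{7\beta+2d-2}=1$.

In Regimes III and IV, we have $B\rho^{2\beta}\ge1$ and $w_*\le s/n\asymp(n\rho^d)^{-1}\le\rho^{2\beta}$. This gives the first alternative in both conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} (i)]
Here $h\asymp\rho^*_{n,B}$, so $nh^{2\beta+d}\gtrsim1$ and $kBh^{3\beta-2}\asymp Bnh^{3\beta+d-2}\gtrsim1$. A given observation enters the bag with probability $s/n$. Its rank in the bag is then selected with probability at most $1/k$. Thus $w_*\le(nh^d)^{-1}\lesssim h^{2\beta}$, and Proposition~\ref{prop:oracle} applies.
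\end{proof}

\subsubsection{Proofs of the Lower Bounds}

We use Le Cam's two-point method with the usual local perturbation of a mode \cite{tsybakov1990,tsybakov2009}. The full sample may well distinguish the two densities. We show that an accurate estimator of the form \eqref{eq:modeset} would have to distinguish them from a small part of the sample, and that this part carries too little information.

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:general} (ii)]
For any $f\in\mathcal F$ and $m\in\M$, the ball $\Ball(m,cn^{-1/d})$ meets $D_n$ with probability at most $LV_dc^d$. For small $c$, this proves the bound $c\chi_n$. For the other term, let $\rho=\rho_{n,B}$ in the homogeneous case and $\rho=\rho^*_{n,B}$ in the general case. We may assume $\rho\le1/2$. Put $\delta=\kappa\rho^{\beta-1}$ for a small constant $\kappa\le1/4$.

\textit{Step 1: Two densities.} Let $o$ be the center of $\X$, and write $z=x-o$. Fix a smooth function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. On $\X$, define
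\begin{align*}
f_\pm=f_0\pm g,\qquad f_0(x)=\frac{25}{24}-\frac{|z|^2}{2d},\qquad g(x)=\frac\delta d\,z_1\,\phi(|z|/\rho).
\end{align*}
The function $f_0$ is a density with values in $[11/12,25/24]$. The function $g$ is odd in $z$ and satisfies $|g|\le\delta\rho\le1/16$. Hence $f_\pm$ are densities.

The second derivatives of $g$ are $O(\kappa\rho^{\beta-2})$ and its third derivatives are $O(\kappa\rho^{\beta-3})$. Its Hessian is therefore $(\beta-2)$-H\"older with constant $O(\kappa)$. For small $\kappa$, the Hessians of $f_\pm$ have eigenvalues in $[-3/(2d),-1/(2d)]$ throughout $\X$. The unique modes are $m_\pm=o\pm\delta e_1$, and Assumptions~\ref{ass:global} and~\ref{ass:modes} follow. For $x$ and $t$ as in Assumption~\ref{ass:peaks}, a step of length $t/4$ toward the mode increases the density by at least $t^2/(64d)$. Thus $f_\pm\in\mathcal F$.

\textit{Step 2: The observations that determine the local score.} Put $T_i=|X_i-o|$, $\Theta_i=(X_i-o)/T_i$ and $T^b=R_{k_b}(o;D^b)$. Define
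\begin{align*}
J=\{i:T_i\le2\delta\}\cup\bigcup_{b=1}^B\{i\in I_b:|T_i-T^b|\le4\delta\}.
\end{align*}
Let $\mathcal O$ consist of the design, all radii $T_1,\ldots,T_n$, and the directions $(\Theta_i)_{i\in J}$.

For $x\in\Ball(o,2\delta)$, we have $|R_{k_b}(x;D^b)-T^b|\le2\delta$. Hence a point of $D^b$ with $T_i<T^b-4\delta$ is strictly closer to $x$ than its $k_b$-th neighbor, and a point with $T_i>T^b+4\delta$ is strictly farther. The radii determine how many points are of each kind, and the positions of all other points of $D^b$ are recorded in $\mathcal O$. So $\mathcal O$ determines every $R_{k_b}(x;D^b)$, and therefore $S(x)$, on $\Ball(o,2\delta)$. It also determines $\Cand\cap\Ball(o,2\delta)$.

Consequently, the set $\mathcal A$ of minimizers of $S$ over $\Cand\cap\Ball(o,2\delta)$ is a function of $\mathcal O$. So are the two disjoint events
\begin{align*}
E_\pm=\bigl\{\mathcal A\ne\emptyset\text{ and }\pm(x-o)_1>0\text{ for all }x\in\mathcal A\bigr\}.
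\end{align*}
Every minimizer of $S$ over all of $\Cand$ belongs to $\widehat\M$, whatever the value of $k_L$. If $\dH(\widehat\M,\{m_\pm\})<\delta$, all these minimizers are at distance less than $\delta$ from $m_\pm$. They then form the set $\mathcal A$, and $E_\pm$ occurs. Let $\PP_\pm$ denote probability under $f_\pm$, and let $\mathcal K$ be the Kullback--Leibler divergence between the two laws of $\mathcal O$. Pinsker's inequality gives
\begin{align}\label{eq:lecam}
\PP_+\bigl(\dH(\widehat\M,\{m_+\})<\delta\bigr)+\PP_-\bigl(\dH(\widehat\M,\{m_-\})<\delta\bigr)\le1+\sqrt{\mathcal K/2}.
\end{align}

\textit{Step 3: The information in these observations.} Since $g$ is odd, the design and the radii have the same joint law under $f_+$ and $f_-$. They determine $J$, and conditionally on them the directions are independent. If $T_i\ge\rho$, the two conditional laws of $\Theta_i$ agree. If $T_i<\rho$, they have densities $1\pm g/f_0$ with respect to the uniform distribution on the sphere, where $|g/f_0|\le2\delta\rho\le1/2$. Their Kullback--Leibler divergence is at most their $\chi^2$-divergence, which is at most $32\delta^2\rho^2$. By the chain rule,
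\begin{align}\label{eq:KL}
\mathcal K\le32\kappa^2\rho^{2\beta}N',\qquad N':=\E\,\#\{i\in J:T_i<\rho\}.
\end{align}

Let $F$ be the common distribution function of the radii, and put
\begin{align*}
U_i=F(T_i),\qquad v=F(\rho)\asymp\rho^d,\qquad \omega=v\rho^{\beta-2}\le v.
\end{align*}
On $[0,2\rho]$, the function $F$ is $C\rho^{d-1}$-Lipschitz. For small $\kappa$, it follows that $F(2\delta)\le\omega$. It also follows that $T_i<\rho$ and $|T_i-T^b|\le4\delta$ imply $U_i\le v$ and $|U_i-U^b|\le\omega$. Hence $N'\le\min\{nv,\ n\omega+N\}$, with $N$ as in Proposition~\ref{prop:count}.

For a homogeneous design, that proposition and \eqref{eq:KL} give
\begin{align*}
\mathcal K\le C\kappa^2\min\Bigl\{n\rho^{2\beta+d},\ \ n\rho^{3\beta+d-2}+\bigl(Bn^2\rho^{7\beta+2d-2}\bigr)^{1/3}+B\rho^{2\beta}\Bigr\},
\end{align*}
with $C$ independent of $\kappa$. By \eqref{eq:rho}, either the first entry of the minimum equals one, or each of the three terms in the second entry is at most one.

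For a general design, $n\omega\asymp n\rho^{\beta+d-2}\ge1$, so $N\lesssim Bn\omega$. Therefore
\begin{align*}
\mathcal K\le C\kappa^2\min\bigl\{n\rho^{2\beta+d},\ Bn\rho^{3\beta+d-2}\bigr\}=C\kappa^2.
\end{align*}

In both cases, a small enough $\kappa$ makes the right-hand side of \eqref{eq:lecam} at most $4/3$. Under one of the two densities, the loss is then at least $\delta$ with probability at least $1/3$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined the best rate at which $B$ bagged $k$-distances locate the modes of a density with smoothness $2\le\beta\le3$. At $\beta=2$, bagging cannot change the rate. At $\beta>2$, it turns a polynomially suboptimal estimator into a minimax optimal one, provided that the candidates have enough resolution. With common values of $k$ and $s$, the gain begins only after polynomially many rounds, and neither another aggregation rule nor another subsampling scheme makes it begin sooner. Drawing the number of neighbors at random removes this delay and gives the best rate available to any design with the same number of rounds.

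\end{document}
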